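# A Quadratic Quantum Communication Lower Bound for Data Detection in Overloaded Massive MU-MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mismatched data detectors save hardware by replacing the transmit constellation with a simpler prior, such as a Gaussian or uniform one. We bound how much any receiver with limited interconnect, classical or quantum, can gain over them. We consider i.i.d. Rayleigh fading with $N$ users, $\beta>1$ users per antenna, square $Q$-QAM, and a fixed number $K\ge4$ of equal antenna clusters. The clusters have unlimited computing power, may share entanglement, and may interact for any number of rounds. Under an explicit condition on $Q$, $\beta$, $K$, and the SNR, a receiver that exchanges $o(N^2)$ qubits extracts at most $2\log(15K)/(\beta-1)$ nats per user. The condition covers systems in which exhaustive search recovers almost every symbol. For $K=16$ and $\mathit{SNR}=Q^{2\max\{1,\beta\}}$, we obtain two sharp limits. As $Q\to\infty$, the communication needed for reliable detection jumps from $O(N)$ to $\Theta(N^2)$ at $\beta=1$. As $\beta\to\infty$, the Gaussian prior attains, to first order, the largest reduction in mean-squared error possible with subquadratic communication. Under the same condition, we obtain lower bounds on multi-pass quantum memory and on the depth of the quantum approximate optimization algorithm. No complexity-theoretic assumption is used.

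## I. Introduction

A multi-user (MU) multiple-input multiple-output (MIMO) receiver with $M$ antennas observes
$$\mathbf y=\mathbf H\mathbf s_0+\mathbf n\tag{1}$$
and must recover the symbols $\mathbf s_0\in\mathcal O^N$ of $N$ users. The individually-optimal (IO) detector minimizes the symbol error rate (SER), but evaluating it directly means summing over $\mathcal O^N$.

Jeon, Maleki, and Studer [1] analyzed hardware-friendly alternatives, obtained by running the large-MIMO approximate message passing (LAMA) algorithm [2] with a mismatched prior. A Gaussian prior yields the linear detectors. A uniform prior on a hypercube yields the box relaxation, whose recovery threshold for $Q$-QAM is the system ratio $\beta=N/M=(1-1/\sqrt Q)^{-1}$. For high-order constellations, these detectors therefore stop working just above full load. The IO detector works at every load if the signal-to-noise ratio (SNR) is high enough.

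Is this gap caused by the mismatch, or is it the price of economical hardware? We study this question for two hardware resources, interconnect and memory. Because quantum processors have been proposed for MIMO detection [3], we allow the receiver to be quantum.

### A. Contributions

We assume i.i.d. Rayleigh fading, square QAM, and $K\ge4$ equal antenna clusters, with all parameters fixed as $N\to\infty$. Our lower bounds require condition (3) below. Roughly, it says that the system is sufficiently overloaded and that two clusters alone cannot decode.

- We prove that a quantum receiver exchanging $o(N^2)$ qubits extracts at most $2\log(15K)/(\beta-1)$ nats per user, for any number of rounds (Theorem 2). This bound does not grow with the constellation size.
- For large $\beta$ and SNR, we improve the bound to $(1+\varepsilon)/\beta$ (Theorem 3). The Gaussian prior matches the resulting mean-squared error (MSE) bound to first order.
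- For $K=16$, $\mathit{SNR}=Q^{2\beta}$, and $\beta\ge1+44/\log Q$, we show that reliable detection has communication complexity $\Theta(N^2)$, both classically and quantumly (Corollary 10). This load bound and the threshold of the hypercube prior have the same limit as $Q\to\infty$.
- We show that beating these bounds with $p$ passes over $\mathbf H$ takes $\Omega(N^2/p)$ qubits of memory. With the quantum approximate optimization algorithm (QAOA), it takes depth $\Omega(N)$ (Corollary 11).

We do not determine the exact optimal error at fixed $\beta$ and $Q$, and we do not bound the running time of general algorithms.

### B. Related Work

Clustered receivers were introduced to relieve the interconnect bottleneck of massive MU-MIMO [4]. Bayesian approximate message passing is optimal among first-order methods with a bounded number of iterations [5]. Optimality against low-degree polynomials is studied in [6]. These results are sharper than ours, but they concern restricted classical algorithms. On the algorithmic side, square binary systems can be decoded in polynomial time at the first-order maximum-likelihood threshold [7].

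Quadratic classical memory bounds are known for parity learning [8] and for linear prediction and regression [9], [10]. Classical communication and multi-pass bounds for planted problems appear in [11], [12].

The closest quantum results that we know are [13] and [14]. The former proves quadratic communication bounds for linear algebra over finite fields. The latter treats one-pass parity learning from up to exponentially many samples, and its bound on quantum memory is linear. Limitations of QAOA on dense random problems are known at constant depth [15]. We know of no earlier superlinear bound on quantum communication for model (1).

Several ingredients of our proof are borrowed. We purify the input as in the adversary method [16] and sum errors by a hybrid argument [17]. Discarding the parts of a computation that know too much is an idea of Raz [8]. The leakage bound in Appendix C is a form of the argument in [18], and we use the pinching inequality [19]. The reduction from streaming to communication is standard [11]. What we add is a frequency-domain moment bound for noncommuting tests (Lemma 7) and a cluster-by-cluster truncation built from it (Lemma 5).

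### C. Notation

Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\preceq$ the semidefinite order, and $\mathbf H^{\mathsf H}$ the adjoint. We write $\mathbb E_{\mathbf x}$ for the uniform average over $\mathcal O^N$. "With high probability" means with probability tending to one as $N\to\infty$.

## II. Quantum Receivers with Limited Interconnect

### A. System and Receiver Model

**Assumption 1.** The quantities $\mathbf H$, $\mathbf n$, and $\mathbf s_0$ are independent. The entries of $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1/M)$, and those of $\mathbf n$ are i.i.d. $\mathcal{CN}(0,N_0)$ with $N_0>0$. The vector $\mathbf s_0$ is uniform on $\mathcal O^N$. The $Q\ge4$ points of $\mathcal O$ have real and imaginary parts in $\{\pm1,\pm3,\dots,\pm(\sqrt Q-1)\}$. The rows of $(\mathbf H,\mathbf y)$ are split into $K$ blocks $(\mathbf H_k,\mathbf y_k)$ of $m=M/K$ rows each.

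The symbol energy is $E_s=2(Q-1)/3$, and $\mathit{SNR}=\beta E_s/N_0$. We fix $\beta$, $Q$, $K$, and $N_0$, and let $N\to\infty$.

**Definition 1.** A *quantum receiver* consists of a central unit and $K$ clusters, each with a finite-dimensional workspace. Only cluster $k$ knows $\mathbf H_k$. The workspaces start in a joint pure state that does not depend on $\mathbf H$. This state has Schmidt rank at most $2^b$ between each cluster and the rest.

In exchange $t=1,\dots,t_{\max}$, the central unit applies a unitary and hands $c_t\ge1$ qubits to cluster $k_t$. The cluster applies a unitary, depending measurably on $\mathbf H_{k_t}$, to these qubits and its workspace, and then returns the qubits. At the end, the central unit performs a projective measurement with outcome $o$. All of these choices may depend on $\mathbf y$.

The receiver is *$\alpha$-limited* if $\sum_tc_t\le\alpha N^2$ and $b\le e^{\alpha N}$.

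Thus $\mathbf y$ and local computation are free. Classical messages, randomness, and intermediate measurements are covered by purification.

### B. Information Ceilings

We measure what a receiver learns by how short a list of candidates it can produce.

**Definition 2.** A number $J$ is a *ceiling* if there is an $\alpha>0$ with the following property. For every $\alpha$-limited receiver and all lists $\mathcal L(o,\mathbf y)\subseteq\mathcal O^N$,
$$\Pr[\mathbf s_0\in\mathcal L(o,\mathbf y)]\le e^{JN}\max_{o,\mathbf y}\frac{|\mathcal L(o,\mathbf y)|}{Q^N}+\epsilon_N,\tag{2}$$
where $\epsilon_N\to0$ depends on neither the receiver nor the lists.

A ceiling limits both hard and soft decisions. The proof of the next lemma is in Appendix A.

**Lemma 1.** *Let $J$ be a ceiling with constant $\alpha$, and let $\varepsilon>0$. Let $\hat{\mathbf s}=\hat{\mathbf s}(o,\mathbf y)$ be the estimate of an $\alpha$-limited receiver. With high probability, the fraction of correct symbols is at most*
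$$\min\Big\{\frac1Q+\sqrt{\frac J2},\ \frac{J+\log2}{\log Q}\Big\}+\varepsilon,$$
*and $\|\hat{\mathbf s}-\mathbf s_0\|^2\ge(1-J-\varepsilon)E_sN$.*

Our main results are the following two theorems, both under Assumption 1.

**Theorem 2.** *Let $\beta>1$, $K\ge4$, and $\mathit{SNR}\ge4$. Put $J_0=2\log(15K)/(\beta-1)$. If*
$$J_0+\frac{2\log\mathit{SNR}}{\beta K}\le\log\frac Q2,\tag{3}$$
*then $J_0$ is a ceiling.*

**Theorem 3.** *For every $K\ge4$ and $\varepsilon>0$ there is a number $\beta_0$, independent of $Q$, with the following property. If $\beta\ge\beta_0$, $\mathit{SNR}\ge\beta_0$, and (3) holds, then $(1+\varepsilon)/\beta$ is a ceiling.*

Some upper bound on the SNR is necessary. At very high SNR, a single cluster can decode by exhaustive search and send the answer.

## III. The Truncation Framework

### A. Purified Execution

Fix $\eta\in(0,1/2]$ with $\mathit{SNR}>1/\eta$. Define
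$$\tau=(1+\eta)\beta E_s,\qquad \mathcal X=\{\mathbf x\in\mathcal O^N:\|\mathbf x\|^2\ge(1-\eta)E_sN\},$$
and the scaled likelihoods
$$\ell_k(\mathbf x,\mathbf H_k)=\Big(\frac{e\tau}{N_0}\Big)^{m}e^{-\|\mathbf y_k-\mathbf H_k\mathbf x\|^2/N_0},\qquad \ell=\prod_{k=1}^K\ell_k.\tag{4}$$
From now on, $\mathbf y$ is a fixed parameter. Expectations over $\mathbf x$ and $\mathbf H$ refer to their independent priors. All bounds will be uniform in $\mathbf y$.

Let $V_k$ be the space of square-integrable functions of $\mathbf H_k$ with values in the workspace of cluster $k$. Let $V_0$ be the central workspace. The state after exchange $t$, viewed as a function of $\mathbf H$, is a unit vector
$$\psi_t\in V_0\otimes V_1\otimes\dots\otimes V_K.$$
It does not depend on $\mathbf x$. We regard $\ell_k$ as a multiplication operator on $V_k$. Then $\psi_t=U_t\psi_{t-1}$, where the unitary $U_t$ acts on $V_0\otimes V_{k_t}$ and commutes with every $\ell_k$.

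Let $\Lambda_{\mathbf x}$ be the projector on $V_0$ onto the outcomes whose list contains $\mathbf x$. With high probability, $\mathbf s_0\in\mathcal X$ and $\|\mathbf y\|^2\le M\tau$. This ball has volume at most $(\pi e\tau)^M$, and the conditional density of $\mathbf y$ is $(\pi e\tau)^{-M}\ell$. Hence
$$\Pr[\mathbf s_0\in\mathcal L]\le\sup_{\mathbf y}\mathbb E_{\mathbf x}\Big[1_{\mathcal X}\,\|\ell^{1/2}\Lambda_{\mathbf x}\psi_{t_{\max}}\|^2\Big]+o(1).\tag{5}$$

### B. The Contribution of One Cluster

A *test* is a family of finite-rank operators $0\preceq T_{\mathbf x}\preceq \mathbf I$ on some Hilbert space, with $T_{\mathbf x}=0$ for $\mathbf x\notin\mathcal X$. For a test, we write
$$\lambda=\|\mathbb E_{\mathbf x}T_{\mathbf x}\|,\qquad Z(\mathbf H_k)=\mathbb E_{\mathbf x}[\ell_k(\mathbf x,\mathbf H_k)T_{\mathbf x}].$$

**Definition 3.** A pair of constants $(g,A)$ is *admissible* if
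$$e^{gN}\ge\Big(e\,\frac{1+\eta}{1-\eta}\Big)^m\tag{6}$$
and there is a constant $C$ such that, for all large $N$, all $\mathbf y$, all tests, and all integers $1\le n<m$,
$$\|\mathbb E\,Z^n\|^{1/n}\le mC^n\big(e^{gN}\lambda+e^{AN}\sqrt\lambda\big).\tag{7}$$

Moments of order proportional to $N$ control an observer who has received $\alpha N^2$ qubits from the cluster. Appendix B proves this in the following form.

**Lemma 4.** *Let $(g,A)$ be admissible and $\delta>0$. The following holds for all sufficiently small $\alpha>0$ and all large $N$. Let $\rho(\mathbf H_k)$ be states with $\rho(\mathbf H_k)\preceq\Omega$, where $\Omega$ is a fixed operator with $\operatorname{tr}\Omega\le4^{\alpha N^2}$. For a test, put $p=\mathbb E[\ell_k\operatorname{tr}(T_{\mathbf x}\rho)]$ and $q=\mathbb E\operatorname{tr}(T_{\mathbf x}\rho)$. Then*
$$p\le e^{\delta N}\big(e^{gN}q+e^{AN}\sqrt q\big)+e^{-\alpha N^2}.\tag{8}$$

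It follows that each cluster stays close to a subspace on which its likelihood is at most about $e^{gN}$. The proof is in Appendix C.

**Lemma 5.** *Let $(g,A)$ be admissible and $\delta>0$. For all sufficiently small $\alpha>0$, all large $N$, and every $\alpha$-limited receiver, there are orthogonal projectors $\Gamma_{k,t}=\Gamma_{k,t}(\mathbf x)$ on $V_k$, for $\mathbf x\in\mathcal X$, such that*
$$\|\ell_k^{1/2}\Gamma_{k,t}\|^2\le e^{(g+3\delta)N},\tag{9}$$
$$\mathbb E_{\mathbf x}\Big[1_{\mathcal X}\,\|\ell_k^{1/2}(\mathbf I-\Gamma_{k,t})\psi_t\|^2\Big]\le e^{(2A-g+\delta)N}.\tag{10}$$
*Moreover, $\Gamma_{k,0}\psi_0=\psi_0$, and $\Gamma_{k,t}=\Gamma_{k,t-1}$ whenever $k\ne k_t$.*

### C. Combining the Clusters

The error (10) carries the likelihood of one cluster, whereas (5) carries all $K$ of them. We bridge this gap by using the fact that only one cluster acts at a time. While it acts, the others can remain truncated.

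**Theorem 6.** *If $(g,A)$ is admissible and $(K-2)g+2A<0$, then every $J>Kg$ is a ceiling.*

*Proof.* Choose $\delta>0$ with $K(g+3\delta)<J$ and $(K-2)g+2A+3K\delta<0$, and apply Lemma 5. For vectors $\chi$ that depend on $\mathbf x$, define
$$\|\chi\|_*^2=\mathbb E_{\mathbf x}\big[1_{\mathcal X}\|\ell^{1/2}\chi\|^2\big].$$
Each $U_t$ preserves this seminorm. Put $\phi_t=\Gamma_{1,t}\cdots\Gamma_{K,t}\psi_t$, so that $\phi_0=\psi_0$.

Fix $t$, and let $k=k_t$ and $\Gamma_{-k}=\prod_{j\ne k}\Gamma_{j,t}$. This projector is the same at times $t-1$ and $t$, and it commutes with $U_t$. Therefore
$$\phi_t-U_t\phi_{t-1}=\Gamma_{-k}\big[U_t(\mathbf I-\Gamma_{k,t-1})\psi_{t-1}-(\mathbf I-\Gamma_{k,t})\psi_t\big].$$
Apply (9) to the $K-1$ idle clusters and (10) to cluster $k$. This gives
$$\|\phi_t-U_t\phi_{t-1}\|_*\le2\exp\Big(\frac N2\big[(K-2)g+2A+3K\delta\big]\Big).$$
The right side is exponentially small, and $t_{\max}\le\alpha N^2$. Summing over $t$ yields $\|\psi_{t_{\max}}-\phi_{t_{\max}}\|_*\to0$.

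The projector $\Lambda_{\mathbf x}$ commutes with $\ell$ and with every $\Gamma_{k,t}$. By (9),
$$\|\Lambda_{\mathbf x}\psi_{t_{\max}}\|_*^2\le2e^{K(g+3\delta)N}\,\mathbb E_{\mathbf x}\|\Lambda_{\mathbf x}\psi_{t_{\max}}\|^2+o(1).$$
The last average is at most $\max|\mathcal L|/Q^N$, because $\psi_{t_{\max}}$ does not depend on $\mathbf x$. Now (2) follows from (5). ∎

## IV. Admissible Pairs for QAM Constellations

### A. A Moment Bound in the Frequency Domain

For a test, define
$$\hat T(\boldsymbol\xi)=\mathbb E_{\mathbf x}\big[e^{-2i\operatorname{Re}\langle\boldsymbol\xi,\mathbf x\rangle}T_{\mathbf x}\big],\qquad f(r)=\sup_{\boldsymbol\xi_0,\ \|v\|=1}\big(\mathbb E\|\hat T(\boldsymbol\xi)v\|^2\big)^{1/2},$$
where $\boldsymbol\xi\sim\mathcal{CN}(\boldsymbol\xi_0,r\mathbf I_N)$. The following two lemmas are proved in Appendices D and E.

**Lemma 7.** *For every test and $1\le n<m$,*
$$\|\mathbb E\,Z^n\|^{1/n}\le\Big(\frac{e\tau}{\pi}\Big)^m\Big(\frac\pi{N_0}\Big)^n\int_{\mathbb C^{m-n}}e^{-N_0\|\mathbf u\|^2}f\Big(\frac{\|\mathbf u\|^2}M\Big)\,d\mathbf u.\tag{11}$$

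**Lemma 8.** *Let $\kappa(r)=\max_{a\in\mathcal O}Q^{-1}\sum_{a'\in\mathcal O}e^{-r|a-a'|^2}$. Then*
$$f(r)^2\le\min\{\lambda^2,\ \lambda\kappa(r)^N\}.\tag{12}$$
*For all $d\ge0$ and $R\ge1$, we also have*
$$f(r)^2\le\lambda^2\eta^{-d}e^{-2(1-\eta)^2rE_sN}+2\lambda R^{-d}e^{3R^2r^2E_s^2N}.\tag{13}$$

### B. General Overload

We split the integral (11) at a frequency supplied by the next lemma, which is proved in Appendix F.

**Lemma 9.** *Under the hypotheses of Theorem 2, there is a number $w_0$ with $1/\beta\le w_0\le2(e^{J_0}-1)$ for which*
$$r_0=\frac{4w_0}{Q-1},\qquad g_0=\frac{\log(4e^2K\beta w_0)}{\beta K}$$
*satisfy $Kg_0<J_0$ and*
$$(r/r_0)^me^{-N_0Mr}\kappa(r)^{N/2}\le e^{-J_0N/2}\quad\text{for all }r\ge r_0.\tag{14}$$

*Proof of Theorem 2.* Put $m'=m-n$. In polar coordinates, the right side of (11) equals
$$\frac{(e\tau)^m}{N_0^n}\,\frac{M^{m'}}{m'!}\int_0^\infty m'r^{m'-1}e^{-N_0Mr}f(r)\,dr.$$
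We have $M^{m'}/m'!\le(eM/m')^{m'}\le(eK)^m$. Since $\eta\le1/2$, we also have $\tau r_0\le4\beta w_0$, and so $(e^2K\tau r_0)^m\le e^{g_0N}$. The range $r\le r_0$ therefore contributes at most
$$(N_0r_0)^{-n}e^{g_0N}\sup_{r\le r_0}f(r).\tag{15}$$
For $r>r_0$, use (12), (14), and $\int_{r_0}^\infty r^{-n-1}dr\le r_0^{-n}$. This range contributes at most
$$m(N_0r_0)^{-n}e^{A_0N}\sqrt\lambda,\qquad A_0=g_0-J_0/2.\tag{16}$$

Now take $\eta=1/2$. Since $f\le\lambda$, the bounds (15) and (16) give (7) for the pair $(g_0,A_0)$. Condition (6) holds because $\beta w_0\ge1$. Finally, $(K-2)g_0+2A_0=Kg_0-J_0<0$, so Theorem 6 applies with $J=J_0$. ∎

### C. Heavy Overload

*Proof of Theorem 3.* Let $\eta$ be small, and suppose that $\beta\ge2$ and $\mathit{SNR}>\max\{4,1/\eta\}$. Below, $C_K$ denotes constants that depend only on $K$. Lemma 9 gives $r_0E_s\le C_K/\beta$ and $4m\le g_0N\le C_Km$.

We keep (16) for $r>r_0$. For $r\le r_0$, we apply (13) with $d=\eta m$ and $R=\sqrt\beta$:
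$$f(r)\le\lambda\,\eta^{-\eta m/2}e^{-(1-\eta)^2rE_sN}+\sqrt\lambda\,\beta^{-\eta m/4}e^{C_Km}.$$
The first term turns (11) into a Gaussian integral. Its contribution is at most $C^ne^{g_1N}\lambda$, where
$$g_1=\frac1{\beta K}\Big[1+\log\frac{1+\eta}{(1-\eta)^2}+\frac\eta2\log\frac1\eta\Big].$$
As in (15), the second term contributes at most $C^ne^{A_1N}\sqrt\lambda$, where
$$A_1=\frac{C_K-(\eta/4)\log\beta}{\beta K}.$$
The constant $g_1$ satisfies (6), so the pair $(g_1,\max\{A_0,A_1\})$ is admissible.

Choose $\eta=\eta(\varepsilon)$ so that the bracket in $g_1$ is less than $\min\{1+\varepsilon,2\}$. Then $g_1\le g_0$, and hence $(K-2)g_1+2A_0<0$. If $\beta$ is large in terms of $K$ and $\eta$, then also $(K-2)g_1+2A_1<0$. Theorem 6 applies with $J=(1+\varepsilon)/\beta$. ∎

## V. Consequences for Mismatched Data Detection

### A. The Transition at Full Load

The next result shows that the quadratic order is tight, and that the ceilings apply to systems that are statistically easy. Its proof is in Appendix G.

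**Corollary 10.** *Let $K=16$ and $\mathit{SNR}=Q^{2\max\{1,\beta\}}$. The following statements hold with high probability.*

1. *If $\beta<1$, a classical receiver exchanging $O(N)$ bits has SER at most $2/(Q(1-\sqrt\beta)^2)$.*
2. *If $\beta>1$, a classical receiver exchanging $O(N^2)$ bits has SER at most $12Q^{1-\beta}$.*
3. *If $\beta\ge1+44/\log Q$, there is an $\alpha>0$ such that, for every $\varepsilon>0$, every $\alpha$-limited quantum receiver has SER at least*
$$1-\frac{11/(\beta-1)+\log2}{\log Q}-\varepsilon\ \ge\ \frac14-\varepsilon.$$

Fix $\beta$ and let $Q\to\infty$ after $N\to\infty$. The best SER attainable with subquadratic communication then tends to zero if $\beta<1$ and to one if $\beta>1$. The threshold $(1-1/\sqrt Q)^{-1}$ of the hypercube prior [1, Sec. IV-B] also tends to one. In this limit, neither the exact prior nor quantum processing increases the load that such a receiver can support.

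### B. First-Order Optimality of the Gaussian Prior

With a Gaussian prior, the fixed-point equation in [1, Sec. III-B] is
$$\sigma^2=N_0+\beta\frac{E_s\sigma^2}{E_s+\sigma^2}.$$
The MSE per user is $(1-\gamma)E_s$, where $\gamma=E_s/(E_s+\sigma^2)$. In terms of $\gamma$, the equation reads $(1-\gamma)(1/\gamma-\beta)=\beta/\mathit{SNR}$. For $\beta\ge2$, this implies
$$\gamma\ge\frac1{\beta(1+2/\mathit{SNR})}.$$
A bounded number of matrix–vector products approaches this MSE. With rounding as in Appendix G, they cost $O(N)$ bits.

Under the hypotheses of Theorem 3, Lemma 1 shows that no $\alpha$-limited receiver reduces the MSE by a fraction asymptotically larger than $(1+\varepsilon)/\beta$. The leading constant in Theorem 3 is therefore optimal, and a detector that ignores the constellation attains it. This applies in particular to $K=16$ and $\mathit{SNR}=Q^{2\beta}$, where exhaustive search recovers almost every symbol.

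### C. Quantum Memory and Circuit Depth

**Corollary 11.** *Let $J$ be a ceiling with constant $\alpha$. Then (2) and the conclusions of Lemma 1 hold for the following algorithms, which may depend arbitrarily on $\mathbf y$.*

1. *Quantum algorithms that keep $S$ qubits between rows and make $p$ passes over the rows of $\mathbf H$ in one fixed order, if $pS\le\alpha N^2/K$.*
2. *Circuits that alternate operations independent of $\mathbf H$ with $p$ phase operators $|\mathbf x\rangle\mapsto e^{-i\theta_t\|\mathbf y-\mathbf H\mathbf x\|^2}|\mathbf x\rangle$, if the angles do not depend on $\mathbf H$ and $p\le\alpha N/(K\lceil\log_2Q\rceil)$. This includes QAOA [20] with arbitrary channel-independent mixers.*

*Proof.* In the first case, each pass sends the memory through the $K$ clusters. In the second case, the phase operator is a product of $K$ factors, one per cluster. Each factor acts on a register of $N\lceil\log_2Q\rceil$ qubits. ∎

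## VI. Conclusions

In sufficiently overloaded systems that satisfy (3), the failure of mismatched detectors is shared by every receiver with subquadratic interconnect, including quantum receivers. The bounds locate the critical load exactly as $Q\to\infty$ and give the best MSE reduction to first order as $\beta\to\infty$.

Two questions remain open. The first is whether the fixed point of LAMA is the exact limit of such quantum receivers at fixed $\beta$ and $Q$. Our constants are far too large to decide this for practical constellations near full load. The second is whether the factor $\log K$ can be removed from Theorem 2. That would cover every fixed SNR once the clusters are small enough.

## Appendix A: Proof of Lemma 1

Put $P=\sqrt Q$. The real part of a uniform symbol has moment generating function $\sinh(Pt)/(P\sinh t)$. This is at most $e^{(Q-1)t^2/6}$, because $\log(\sinh t/t)-t^2/6$ decreases for $t>0$. Hence
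$$\mathbb E_{\mathbf x}\,e^{2\operatorname{Re}\langle\mathbf z,\mathbf x\rangle}\le e^{E_s\|\mathbf z\|^2}\quad\text{for all }\mathbf z\in\mathbb C^N.\tag{17}$$

For $\theta>1/Q$, consider the list of vectors that agree with $\hat{\mathbf s}$ in at least $\theta N$ positions. Its relative size is at most $e^{-2N(\theta-1/Q)^2}$ by Hoeffding's inequality, and at most $2^NQ^{-\theta N}$ by a union bound. The first claim follows from (2).

Next, consider the list of $\mathbf x$ with
$$2\operatorname{Re}\langle\hat{\mathbf s},\mathbf x\rangle-\|\hat{\mathbf s}\|^2\ge(J+\varepsilon/2)E_sN.$$
By (17) with $\mathbf z=\hat{\mathbf s}/E_s$, its relative size is at most $e^{-(J+\varepsilon/2)N}$. With high probability it therefore misses $\mathbf s_0$. The second claim follows because $\|\mathbf s_0\|^2/N\to E_s$. ∎

## Appendix B: Proof of Lemma 4

Put $\lambda_j=2^{-j}$. For $0\le j<N^2$, let $\Pi_j$ be the spectral projector of $\mathbb E_{\mathbf x}T_{\mathbf x}$ for the interval $(\lambda_j/2,\lambda_j]$. For $j=N^2$, use the interval $[0,\lambda_j]$. The pinching inequality gives
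$$T_{\mathbf x}\preceq(N^2+1)\sum_j\Pi_jT_{\mathbf x}\Pi_j.$$
Each family $\Pi_jT_{\mathbf x}\Pi_j$ is a test whose average has norm at most $\lambda_j$. Let $Z_j=\Pi_jZ\Pi_j$.

Take $n=\lceil\delta'N\rceil$, with $\delta'>0$ so small that $n<m$ and $C^n\le e^{\delta N/4}$ for large $N$. Put
$$z_j=e^{\delta N/4}mC^n\big(e^{gN}\lambda_j+e^{AN}\sqrt{\lambda_j}\big).$$
By (7), $\|\mathbb E Z_j^n\|\le z_j^ne^{-\delta Nn/4}$. The operator $Z_j$ is positive and supported on the range of $\Pi_j$, so
$$Z_j\preceq z_j\Pi_j+z_j^{1-n}Z_j^n.$$
Let $\pi_j=\mathbb E\operatorname{tr}(\rho\Pi_j)$. Using $\rho\preceq\Omega$ in the second term, we obtain, for $\alpha\le\delta\delta'/16$,
$$\mathbb E\operatorname{tr}(\rho Z_j)\le z_j\big(\pi_j+4^{\alpha N^2}e^{-\delta Nn/4}\big)\le z_j\big(\pi_j+e^{-2\alpha N^2}\big).$$

The $\pi_j$ sum to one, and $\sum_j\pi_j\lambda_j\le2q+2^{-N^2}$. By concavity, $\sum_j\pi_j\sqrt{\lambda_j}\le\sqrt{2q}+2^{-N^2/2}$. Since $z_j\le e^{O(N)}$, summing over $j$ proves (8) for small $\alpha$ and large $N$. ∎

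## Appendix C: Proof of Lemma 5

Let $\sigma_{k,t}$ be the reduced state of $\psi_t$ on $V_k$. Put $c=\sum_tc_t$.

*Initial time and idle clusters.* Let $\Gamma_{k,0}$ project onto the support of $\sigma_{k,0}$. This support consists of constant functions of $\mathbf H_k$. The compression of $\ell_k$ to it is the scalar
$$\mathbb E_{\mathbf H_k}\ell_k\le\Big(\frac{e\tau}{N_0+\|\mathbf x\|^2/M}\Big)^m\le e^{gN},$$
where we used (6) and $\mathbf x\in\mathcal X$. Thus (9) and (10) hold at $t=0$.

If $k\ne k_t$, then $\sigma_{k,t}=\sigma_{k,t-1}$. We keep the previous projector, and both bounds persist. It remains to treat $k=k_t$.

*Leakage.* Let $B$ be the tensor product of all spaces other than $V_k$. Let $\rho(\mathbf H_k)$ be the state on $B$ when $\mathbf H_k$ is fixed. We claim that $\rho(\mathbf H_k)\preceq\Omega$ for a fixed $\Omega$ with $\operatorname{tr}\Omega\le4^c$.

Initially, $\rho$ does not depend on $\mathbf H_k$. An operation outside cluster $k$ conjugates $\rho$ by a fixed unitary on $B$. Now suppose that cluster $k$ acts on a register $X$ of $c'$ qubits, and write $B=B'\otimes X$. The marginal $\rho_{B'}$ does not change. Averaging over the Pauli operators on $X$ shows that the new state is at most $2^{c'}\rho_{B'}\otimes\mathbf I_X$. We may therefore replace $\Omega$ by $2^{c'}(\operatorname{tr}_X\Omega)\otimes\mathbf I_X$. This multiplies its trace by $4^{c'}$, and the claim follows.

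*Construction.* Write $\sigma=\sigma_{k,t}$. Each transmitted qubit at most doubles the Schmidt rank, so $\sigma$ has rank at most $2^{b+2c}$. Let $D=\lceil b+2c\rceil+N^2$. For $0\le j<D$, let $\Pi_j$ be the spectral projector of $\sigma$ for $(2^{-j-1},2^{-j}]$. The remaining eigenvalues sum to at most $2^{-N^2}$. If $\alpha<\delta/3$, then $D+1\le e^{\delta N/3}$ for large $N$.

Let $S_j=S_j(\mathbf x)$ be the spectral projector of $\Pi_j\ell_k\Pi_j$ for the eigenvalues above $e^{(g+2\delta)N}$. Define
$$\Gamma_{k,t}=\sum_{j<D}(\Pi_j-S_j).$$
For $v$ in the range of this projector,
$$\|\ell_k^{1/2}v\|^2\le D\sum_j\|\ell_k^{1/2}\Pi_jv\|^2\le De^{(g+2\delta)N}\|v\|^2.$$
This proves (9).

*Truncation error.* Fix $j$, and take a Schmidt decomposition $\psi_t=\sum_a\sqrt{\sigma_a}\,e_a\otimes e'_a$ across $V_k\otimes B$. On the support of $\sigma$, the operator
$$Y_{\mathbf x}=2^{-j-1}\sigma^{-1/2}S_j(\mathbf x)\sigma^{-1/2}$$
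lies between $0$ and $\mathbf I$. Transpose it to $B$ by setting
$$T_{\mathbf x}=\sum_{a,a'}\langle e_{a'},Y_{\mathbf x}e_a\rangle\,|e'_a\rangle\langle e'_{a'}|$$
for $\mathbf x\in\mathcal X$, and $T_{\mathbf x}=0$ otherwise. This family is a test. For $\mathbf x\in\mathcal X$ and every bounded operator $F$ on $V_k$,
$$\langle\psi_t,(F\otimes T_{\mathbf x})\psi_t\rangle=2^{-j-1}\operatorname{tr}(FS_j).$$
Taking $F=\ell_k$ and $F=\mathbf I$ identifies the quantities in Lemma 4:
$$p=2^{-j-1}\mathbb E_{\mathbf x}[1_{\mathcal X}\operatorname{tr}(\ell_kS_j)],\qquad q=2^{-j-1}\mathbb E_{\mathbf x}[1_{\mathcal X}\operatorname{tr}S_j].$$
By the definition of $S_j$, we have $q\le e^{-(g+2\delta)N}p$. Hence (8) gives
$$p\le e^{-\delta N}p+e^{(A-g/2)N}\sqrt p+e^{-\alpha N^2}.$$
For large $N$, it follows that $p\le16e^{(2A-g)N}+4e^{-\alpha N^2}$.

Since $S_j\sigma S_j\preceq2^{-j}S_j$, we have $\mathbb E_{\mathbf x}[1_{\mathcal X}\|\ell_k^{1/2}S_j\psi_t\|^2]\le2p$. The vector $(\mathbf I-\Gamma_{k,t})\psi_t$ is the sum of the $D$ vectors $S_j\psi_t$ and a remainder of squared norm at most $2^{-N^2}$. Also, $\|\ell_k\|\le e^{O(N)}$. By the Cauchy–Schwarz inequality, the left side of (10) is at most
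$$(D+1)^2\big(32e^{(2A-g)N}+8e^{-\alpha N^2}+e^{O(N)}2^{-N^2}\big).$$
This proves (10) for large $N$. ∎

## Appendix D: Proof of Lemma 7

Fourier inversion of the Gaussian in (4) gives
$$Z=\Big(\frac{e\tau}\pi\Big)^m\int_{\mathbb C^m}e^{-N_0\|\mathbf u\|^2+2i\operatorname{Re}\langle\mathbf u,\mathbf y_k\rangle}\,\hat T(\mathbf H_k^{\mathsf H}\mathbf u)\,d\mathbf u.$$
Expand $Z^n$ as an absolutely convergent integral over $\mathbf u_1,\dots,\mathbf u_n$, and fix these vectors. Let $\mathbf u_j^\perp$ be the component of $\mathbf u_j$ orthogonal to $\mathbf u_1,\dots,\mathbf u_{j-1}$. Put $\boldsymbol\xi_j=\mathbf H_k^{\mathsf H}\mathbf u_j$.

Given $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{j-1}$, the vector $\boldsymbol\xi_j$ is Gaussian with covariance $(\|\mathbf u_j^\perp\|^2/M)\mathbf I_N$, and $\hat T(\boldsymbol\xi_{j-1})\cdots\hat T(\boldsymbol\xi_1)v$ is fixed. Successive conditioning gives, for every unit vector $v$,
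$$\mathbb E\|\hat T(\boldsymbol\xi_n)\cdots\hat T(\boldsymbol\xi_1)v\|\le\prod_{j=1}^nf\big(\|\mathbf u_j^\perp\|^2/M\big).$$
This step does not require the operators to commute.

We now integrate over $\mathbf u_n,\dots,\mathbf u_1$, in this order. The function $f$ is nonincreasing, because a Gaussian with larger covariance is a mixture of translates of one with smaller covariance. At each step, we may therefore enlarge the span of the earlier vectors to a subspace of dimension $n$. Integration along that subspace gives $(\pi/N_0)^n$. Integration over its orthogonal complement gives the integral in (11). Each of the $n$ steps thus contributes at most the right side of (11). ∎

## Appendix E: Proof of Lemma 8

Let $b_{\mathbf x}$ be vectors in any Hilbert space. The Cauchy–Schwarz inequality, applied after splitting $T_{\mathbf x}=T_{\mathbf x}^{1/2}T_{\mathbf x}^{1/2}$, gives
$$\|\mathbb E_{\mathbf x}[b_{\mathbf x}\otimes T_{\mathbf x}v]\|\le\lambda\|v\|\max_{\mathbf x\in\mathcal X}\|b_{\mathbf x}\|.\tag{18}$$
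With scalar $b_{\mathbf x}$, this shows that $\|\hat T(\boldsymbol\xi)\|\le\lambda$.

For a unit vector $v$, put $a_{\mathbf x}=e^{-2i\operatorname{Re}\langle\boldsymbol\xi_0,\mathbf x\rangle}T_{\mathbf x}v$. Then $\mathbb E_{\mathbf x}\|a_{\mathbf x}\|^2\le\lambda$, and
$$\mathbb E\|\hat T(\boldsymbol\xi)v\|^2=\mathbb E_{\mathbf x,\mathbf x'}\big[e^{-r\|\mathbf x-\mathbf x'\|^2}\langle a_{\mathbf x'},a_{\mathbf x}\rangle\big].\tag{19}$$
For any real symmetric kernel $G$, the inequality $2|\langle a,a'\rangle|\le\|a\|^2+\|a'\|^2$ gives
$$\big|\mathbb E_{\mathbf x,\mathbf x'}[G(\mathbf x,\mathbf x')\langle a_{\mathbf x'},a_{\mathbf x}\rangle]\big|\le\lambda\max_{\mathbf x}\mathbb E_{\mathbf x'}|G(\mathbf x,\mathbf x')|.\tag{20}$$
Applying (20) to (19) completes the proof of (12).

For (13), write the kernel in (19) as
$$e^{-r\|\mathbf x\|^2-r\|\mathbf x'\|^2}\sum_{j\ge0}\frac{(2r\operatorname{Re}\langle\mathbf x,\mathbf x'\rangle)^j}{j!}.$$
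The terms with $j\le d$ form a positive semidefinite kernel $\langle b_{\mathbf x'},b_{\mathbf x}\rangle$. Its diagonal is a Poisson lower tail, so for $\mathbf x\in\mathcal X$,
$$\|b_{\mathbf x}\|^2\le\eta^{-d}e^{-2(1-\eta)r\|\mathbf x\|^2}\le\eta^{-d}e^{-2(1-\eta)^2rE_sN}.$$
By (18), with the phases absorbed into $b_{\mathbf x}$, these terms contribute at most the first term of (13).

The terms with $j>d$ sum to at most $R^{-d}\exp(2Rr|\operatorname{Re}\langle\mathbf x,\mathbf x'\rangle|)$ in absolute value. Now (17), (20), and $\|\mathbf x\|^2\le3E_sN$ give the second term. ∎

## Appendix F: Proof of Lemma 9

At most $(d+1)^2-1\le2d^2$ other constellation points lie within distance $d\ge2$ of a given one. The $j$th nearest of them therefore has squared distance at least $j/2$. Put $w=r(Q-1)/4$. Comparing the sum in $\kappa$ with an integral, and using $(1-e^{-2w})/(2w)\le1/(1+w)$, we obtain
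$$\kappa(r)\le\frac1Q\Big(1+\frac{Q-1}{1+w}\Big)=e^{-h(w)},\qquad h(w)=\log\frac{1+w}{1+w/Q}.$$

The function $h$ increases from $h(0)=0$, and $h(Q)>\log(Q/2)\ge J_0$ by (3). Define $w_0\in(0,Q)$ by $h(w_0)=J_0$. Explicitly,
$$w_0=\frac{e^{J_0}-1}{1-e^{J_0}/Q}.$$
Hence $1/\beta\le J_0\le w_0\le2(e^{J_0}-1)$.

Let $L=2\log(15K)=(\beta-1)J_0$. Then
$$\beta(e^{J_0}-1)\le\beta\min\{1,J_0\}e^{J_0}\le(L+1)e^{J_0}.$$
We have $8e^2<60$, and $60K(L+1)<225K^2=e^L$ for $K\ge4$. Therefore $\beta Kg_0<L+J_0=\beta J_0$.

To prove (14), it suffices to show that, for $w\ge w_0$,
$$\frac2{\beta K}\Big(\log\frac w{w_0}-KN_0r\Big)-h(w)\le-J_0.\tag{21}$$
For $w_0\le w\le Q$,
$$wh'(w)=\frac{1-e^{-h(w)}}{1+w/Q}\ge\frac{J_0}{2(1+J_0)}=\frac L{2(\beta-1+L)}\ge\frac1{2\beta}\ge\frac2{\beta K}.$$
Integrating from $w_0$ gives (21) in this range.

For $w>Q$, we have $w/w_0\le\beta w$ and $KN_0r\ge\beta w/\mathit{SNR}$. The parenthesis in (21) is then at most $\log\mathit{SNR}$. Since $h(w)\ge\log(Q/2)$, condition (3) gives (21). ∎

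## Appendix G: Proof of Corollary 10

*Part 1.* The extreme singular values of $\mathbf H$ converge to $1\pm\sqrt\beta$. Consider the iteration
$$\mathbf s^{t+1}=\mathbf s^t+\frac15\sum_k\mathbf H_k^{\mathsf H}(\mathbf y_k-\mathbf H_k\mathbf s^t),\qquad \mathbf s^0=\mathbf 0.$$
With high probability, it contracts at a fixed rate toward the zero-forcing estimate. That estimate has squared error at most $(1+o(1))NN_0/(1-\sqrt\beta)^2$.

Fix $\delta>0$ and round all messages to a sufficiently fine fixed grid. A bounded number of iterations then comes within $\delta\sqrt N$ of the zero-forcing estimate. Each message lies in a ball of radius $O(\sqrt N)$, which contains $e^{O(N)}$ grid points, so the cost is $O(N)$ bits. Every slicing error contributes at least one to the squared error, and $N_0\le1/Q$. Taking $\delta$ small proves the claim.

*Part 2.* Each cluster rounds the real and imaginary parts of its entries to multiples of $\delta/\sqrt M$ and sends them. With high probability, this takes $O(N^2)$ bits. The rounding errors are independent, centered, and bounded, so the rounded matrix satisfies $\|\hat{\mathbf H}-\mathbf H\|=O(\delta)$ with high probability [21, Thm. 4.4.5].

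Choose $\delta$ so that $\|(\hat{\mathbf H}-\mathbf H)\mathbf x\|\le\sqrt{N_0M}$ on $\mathcal O^N$. Let $\hat{\mathbf s}$ minimize $\|\mathbf y-\hat{\mathbf H}\mathbf x\|$ over $\mathcal O^N$. With high probability,
$$\|\mathbf H(\hat{\mathbf s}-\mathbf s_0)\|\le2\|\mathbf n\|+2\sqrt{N_0M}\le5\sqrt{N_0M}.$$
A fixed difference $\mathbf d$ with at least $\theta N$ nonzero entries has $\|\mathbf d\|^2\ge4\theta N$. Therefore
$$\Pr\big[\|\mathbf H\mathbf d\|^2\le25N_0M\big]\le\Big(\frac{25eN_0M}{\|\mathbf d\|^2}\Big)^M\le\Big(\frac{11.4\,Q^{1-2\beta}}\theta\Big)^M.$$
For $\theta=12Q^{1-\beta}$, the union bound over $Q^N=Q^{\beta M}$ candidates tends to zero.

*Part 3.* For $K=16$, we have $J_0<11/(\beta-1)\le(\log Q)/4$. The second term in (3) equals $(\log Q)/4$. Since $(\log Q)/2\le\log(Q/2)$ for $Q\ge4$, condition (3) holds. Theorem 2 and Lemma 1 give the claim. ∎
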